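# Conservative and efficient confidence intervals for a bounded mean: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an i.i.d. sample from an unknown distribution on $[0,1]$, we consider confidence intervals for the mean that have level $1-\alpha$ for every distribution and every sample size. Romano and Wolf showed that such intervals can attain the length of the normal theory interval asymptotically, and that this length cannot be improved. We give short proofs of both statements. The lower bound, including the form of the intervals that attain it, is deduced from the Neyman–Pearson lemma. Efficiency of the Romano–Wolf interval is obtained without the Berry–Esseen theorem. Finally, using a leave-one-out statistic of Zhu and Duchi, we show that the normal theory interval itself becomes conservative when each end is moved outward by $(z_{1-\alpha/2}^2+2)/n$. The proof uses only calculus and Markov's inequality, and efficiency can be read from the formula.

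*Key words and phrases.* Bounded mean, coverage, efficiency, leave-one-out method, Neyman–Pearson lemma.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $F$ in $\mathbf F_0$, the class of all distributions on $[0,1]$. Write $\mu(F)$ and $\sigma^2(F)$ for the mean and variance, $\bar X_n$ for the sample mean, and $s_n^2=n^{-1}\sum_i(X_i-\bar X_n)^2$. Let $\Phi$ be the standard normal c.d.f. and $z_\gamma=\Phi^{-1}(\gamma)$. Fix $\alpha\in(0,1)$.

A sequence of intervals $I_n=[L_n,U_n]$ is *conservative* if

$$P_F\{\mu(F)\in I_n\}\ge 1-\alpha\qquad\text{for all } n \text{ and all } F\in\mathbf F_0 .$$

It is *efficient* if, in addition, $D_n=n^{1/2}(U_n-L_n)/2$ tends to $z_{1-\alpha/2}\sigma(F)$ in probability under every $F\in\mathbf F_0$. A restriction such as bounded support is needed, by Bahadur and Savage (1956).

The main result of Romano and Wolf (2000) is that efficient intervals exist (their Theorems 4.1 and 4.2) and that the constant $z_{1-\alpha/2}\sigma(F)$ is optimal (their Theorem 2.1). Their proof of optimality uses the local asymptotic minimax theorem and a sketched adaptation of an argument of Hájek (1972). Their proof of efficiency uses the Berry–Esseen theorem, followed by estimates of its error term over a Kolmogorov–Smirnov band.

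Several other efficient intervals are now known. Austern and Mackey (2022) use quantitative Gaussian approximation, and Martinez-Taboada and Ramdas (2026) use sequential betting. Ramdas and Martinez-Taboada (2026) obtain a closed form, even for sub-Gaussian data, from a pilot sample and a Gaussian supermartingale. The interval of Gaffke (2005) was proved conservative by Vlassis and Thomas (2026) and efficient by Ming et al. (2026). Closest to the present work, Zhu and Duchi (2026) validate tests for a mean by means of leave-one-out multipliers. Orabona (2026) develops these into a randomized interval with exact coverage and proves it efficient. Our description of the work of Zhu and Duchi follows his.

In these constructions, the proof of coverage is followed by an asymptotic analysis of the length. We avoid the second step by proving coverage directly for

$$I_n^*=\bar X_n\pm\left(\frac{z_{1-\alpha/2}\,s_n}{n^{1/2}}+\frac{z_{1-\alpha/2}^2+2}{n}\right).\tag{1.1}$$

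This interval is efficient simply because $s_n\to\sigma(F)$. The leave-one-out statistic in the proof is that of Zhu and Duchi. What we add is a one-line differential inequality that compares it with a normal tail at every sample size. We have not seen (1.1) in the literature.

Section 2 proves all three parts of the lower bound by one argument. Section 3 treats the interval of Romano and Wolf under their conditions. Section 4 proves that (1.1) is conservative and efficient; a reader who wants only the existence theorem needs just that section and the short Appendix. Section 5 concludes. No result of Romano and Wolf, or of the later papers just cited, is assumed.

## 2. The lower bound on length

The following is Theorem 2.1 of Romano and Wolf. In this section, $z=z_{1-\alpha/2}$.

**Theorem 2.1.** *Let $I_n=[L_n,U_n]$ be conservative, with $L_n\le U_n$ measurable functions of the sample. Fix $F\in\mathbf F_0$, with mean $\mu$ and variance $\sigma^2$. Suppose $a\ge0$ satisfies $P_F\{D_n<a+\varepsilon\}\to1$ for every $\varepsilon>0$. Then:*

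(i) *$a\ge z\sigma$.*

(ii) *If $a=z\sigma$, then $n^{1/2}[(L_n+U_n)/2-\bar X_n]\to0$ in probability under $F$.*

(iii) *If $a=z\sigma$, then $D_n\to z\sigma$ in probability under $F$, and $I_n=\bar X_n\pm z\sigma n^{-1/2}+o_P(n^{-1/2})$.*

We first settle the corresponding question for a single normal observation.

**Lemma 2.1.** *On a probability space with measure $Q_0$, let $Z$ be standard normal, and let $l,u$ be random variables in $[-\infty,\infty]$ with $l\le u\le l+2z$. Define $dQ_h=e^{hZ-h^2/2}\,dQ_0$, so that $Z$ is $N(h,1)$ under $Q_h$. If*

$$Q_h\{l>h\}+Q_h\{u<h\}\le\alpha\qquad\text{for all real }h,\tag{2.1}$$

*then $l=Z-z$ and $u=Z+z$ almost surely.*

**Proof.** Choose $h$ so that $l$ has no atom at any of the points $h_k=h+2kz$, $k\in\mathbb Z$. This excludes only countably many $h$. Regard $\{l>h_k\}$ as the rejection region of a test of $Q_{h_k}$ against $Q_{h_{k+1}}$, and let $p_k\in[0,\alpha]$ be its size. Since $l<h_k$ implies $u<h_{k+1}$, condition (2.1) shows that its type II error is at most $\alpha-p_{k+1}$.

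The likelihood ratio is strictly increasing in $Z$. By the Neyman–Pearson lemma, a test of size $p$ therefore has type II error at least $\Phi(z_{1-p}-2z)$. Hence

$$p_k-p_{k+1}\ge\psi(p_k),\qquad\text{where }\ \psi(p)=p+\Phi(z_{1-p}-2z)-\alpha .\tag{2.2}$$

The function $\psi$ is continuous on $[0,\alpha]$, with $\psi(0)=1-\alpha$. Writing $z_{1-p}=z+s$, we have

$$\psi(p)=Q_0\{|Z+s|>z\}-Q_0\{|Z|>z\}.$$

Thus $\psi\ge0$, and its only zero is at $s=0$, that is, at $p=\alpha/2$.

By (2.2), the bounded sequence $p_k$ is nonincreasing, and its limits as $k\to+\infty$ and as $k\to-\infty$ are zeros of $\psi$. Both limits equal $\alpha/2$, so $p_k=\alpha/2$ for all $k$.

The test $\{l>h\}$ now has size $\alpha/2$ and type II error at most $\alpha/2$, so it is most powerful. By the uniqueness part of the Neyman–Pearson lemma, it coincides almost surely with $\{Z-z>h\}$. Letting $h$ range over a countable dense set gives $l=Z-z$. The same argument applied to $(-Z,-u,-l)$ gives $u=Z+z$. □

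**Proof of Theorem 2.1.** All three assertions follow if we show that $a\le z\sigma$ implies

$$n^{1/2}(L_n-\bar X_n,\;U_n-\bar X_n)\to(-z\sigma,\;z\sigma)\quad\text{in probability}.\tag{2.3}$$

If $\sigma=0$, the sample is almost surely constant. Then $I_n$ must contain $\mu=\bar X_n$, and (2.3) follows from $D_n\to0$. So assume $\sigma>0$, and put

$$(Z_n,l_n,u_n)=n^{1/2}\sigma^{-1}(\bar X_n-\mu,\;L_n-\mu,\;U_n-\mu).$$

By the central limit theorem and compactness of $[-\infty,\infty]$, every subsequence has a further subsequence along which this vector converges in law, under $F$, to some $(Z,l,u)$ in $\mathbb R\times[-\infty,\infty]^2$. Here $Z$ is standard normal, and $l\le u\le l+2z$ almost surely by the assumption on $D_n$.

Fix $h$. For large $n$, the distribution with density $1+h(x-\mu)/(\sigma n^{1/2})$ relative to $F$ belongs to $\mathbf F_0$ and has mean $\mu+h\sigma n^{-1/2}$. Let $\Lambda_n$ be the likelihood ratio of the sample. Coverage at this distribution says that

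$$E_F\big[\Lambda_n\,1\{l_n>h\text{ or }u_n<h\}\big]\le\alpha .$$

A Taylor expansion and the law of large numbers give $\log\Lambda_n=hZ_n-h^2/2+o_P(1)$. The integrand above is a nonnegative, lower semicontinuous function of $(\Lambda_n,l_n,u_n)$. By the portmanteau theorem the inequality passes to the limit, where it is (2.1).

Lemma 2.1 shows that $(l_n-Z_n,u_n-Z_n)\to(-z,z)$ in probability along the further subsequence. Since the first subsequence was arbitrary, (2.3) follows. □

**Remark 2.1.** The submodel is the one used by Romano and Wolf, and the passage to the limit is a form of Le Cam's third lemma. Lemma 2.1 is an admissibility statement of a classical kind, usually proved with a sequence of priors; see Blyth (1951) and Joshi (1969). Our use of (2.2) is a discrete analogue of the differential inequality method of Hodges and Lehmann (1951).

## 3. The interval based on a confidence band

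We recall the construction of Romano and Wolf. For $G\in\mathbf F_0$ and $0<\gamma<1$, let $d_n(\gamma,G)$ be the smallest $\gamma$ quantile of $n^{1/2}(\bar X_n-\mu(G))$ under $G$. Let $\hat F_n$ be the empirical c.d.f., let $0<\beta_n<\alpha/2$, and form the Kolmogorov–Smirnov band

$$\hat R_n=\{G\in\mathbf F_0:\ \|G-\hat F_n\|_\infty\le r_n\}.$$

Here $r_n$ is the $1-\beta_n$ quantile of $\|\hat F_n-F\|_\infty$ for continuous $F$. The band contains $F$ with probability at least $1-\beta_n$ for every $F\in\mathbf F_0$. The Dvoretzky–Kiefer–Wolfowitz inequality $P_F\{\|\hat F_n-F\|_\infty>r\}\le2e^{-2nr^2}$ [Massart (1990)] gives $r_n^2\le\log(2/\beta_n)/(2n)$. Define

$$\hat d_{n,L}=\inf_{G\in\hat R_n}d_n\Big(\frac\alpha2-\beta_n,G\Big),\qquad \hat d_{n,U}=\sup_{G\in\hat R_n}d_n\Big(1-\frac\alpha2+\beta_n,G\Big),$$

and

$$I_{n,1}=\{\mu:\ \hat d_{n,L}\le n^{1/2}(\bar X_n-\mu)\le\hat d_{n,U}\}.$$

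The next result contains their Theorems 4.1 and 4.2.

**Theorem 3.1.** *The interval $I_{n,1}$ is conservative. If $\beta_n\to0$ and $n^{-1}\log\beta_n\to0$, then, almost surely under every $F\in\mathbf F_0$,*

$$\hat d_{n,L}\to\sigma(F)z_{\alpha/2}\qquad\text{and}\qquad\hat d_{n,U}\to\sigma(F)z_{1-\alpha/2}.$$

*In particular, $I_{n,1}$ is then efficient.*

**Proof.** If $I_{n,1}$ misses $\mu(F)$, then either $F\notin\hat R_n$, or $n^{1/2}(\bar X_n-\mu(F))$ falls outside its own $\alpha/2-\beta_n$ and $1-\alpha/2+\beta_n$ quantiles. The total probability is at most $\beta_n+2(\alpha/2-\beta_n)\le\alpha$.

Next, fix a sample path on which $\|\hat F_n-F\|_\infty\to0$, and choose *any* $G_n\in\hat R_n$. Since $r_n\to0$, we have $G_n\to F$ uniformly. The supports lie in $[0,1]$, so $\sigma(G_n)\to\sigma=\sigma(F)$. The characteristic function of the normalized mean of a sample from $G_n$ is

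$$\Big(1-\frac{t^2\sigma^2(G_n)}{2n}+O(n^{-3/2})\Big)^n\to e^{-\sigma^2t^2/2}.$$

For $0<\gamma<1$, the limit law has the unique $\gamma$ quantile $\sigma z_\gamma$, also when $\sigma=0$. Hence $d_n(\gamma_n,G_n)\to\sigma z_\gamma$ whenever $\gamma_n\to\gamma$. Now take $G_n$ to come within $1/n$ of the infimum defining $\hat d_{n,L}$, and then of the supremum defining $\hat d_{n,U}$. □

**Remark 3.1.** The coverage argument is that of Romano and Wolf. Convergence along arbitrary sequences $G_n$ is a familiar way to prove consistency of the bootstrap [Bickel and Freedman (1981), Beran (1984)]. It applies unchanged to a supremum over a shrinking band, so no rate of normal approximation is needed.

## 4. An efficient interval in closed form

The interval $I_{n,1}$ involves optimization over a set of distributions. We now obtain an explicit interval from the following inequality.

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be independent, with values in $[0,1]$ and common mean $\mu$. For every $n\ge1$ and $z>0$,*

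$$P\Big\{\bar X_n-\mu\ge\frac{z\,s_n}{n^{1/2}}+\frac{z^2+2}{n}\Big\}\le\Phi(-z).\tag{4.1}$$

For a finite list $y=(y_j)$ of numbers in $[-1,\infty)$, define, with $x_+=\max(x,0)$,

$$M(t)=\prod_j(1+ty_j)_+,\qquad A=\int_0^1M(t)\,dt,\qquad B=\int_{-\infty}^0M(t)\,dt,\qquad\theta=\frac BA .$$

Note that $0<A<\infty$, while $B$ and $\theta$ may be infinite. The following calculus lemma is the source of the normal tail in (4.1). It is proved in the Appendix.

**Lemma 4.1.** *Let $a=\sum_jy_j$ and $b=\sum_jy_j(1+y_j)$. If $a>0$, then $b>0$ and*

$$\theta\le\frac{\Phi(-w)}{\Phi(w)},\qquad\text{where }\ w=\frac{a-1}{b^{1/2}} .$$

**Proof of Theorem 4.1.** We may assume $\mu>0$. The variables $Y_i=X_i/\mu-1$ have mean zero and satisfy $Y_i\ge-1$. Form $M,A,B,\theta$ from $(Y_1,\dots,Y_n)$, and form $M_i,A_i,B_i,\theta_i$ from the same list with $Y_i$ deleted. Put $\kappa=\Phi(-z)/\Phi(z)$ and

$$W=\sum_{i=1}^nY_i\,A_i\min(\kappa,\theta_i).$$

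The coefficient of $Y_i$ is bounded and independent of $Y_i$, so $EW=0$. We show that $W\ge-\kappa$ always, and that $W\ge1$ on the event in (4.1). Markov's inequality for $W+\kappa$ then bounds the probability of that event by $\kappa/(1+\kappa)=\Phi(-z)$.

Two observations are used. First, wherever $t<1$ and $M(t)>0$, the product rule gives

$$M'(t)=\sum_iY_iM_i(t).\tag{4.2}$$

Second, if $Y_i\ge0$, the factor $(1+tY_i)_+$ is at least 1 for $t\ge0$ and at most 1 for $t\le0$. The reverse holds if $Y_i\le0$. Hence

$$\theta_i\ge\theta\ \text{ if }Y_i\ge0,\qquad\theta_i\le\theta\ \text{ if }Y_i\le0.\tag{4.3}$$

*The bound $W\ge-\kappa$.* By (4.3) and then (4.2),

$$W\ge\min(\kappa,\theta)\sum_iY_iA_i=\min(\kappa,\theta)\,[M(1)-1]\ge-\kappa .$$

*The bound $W\ge1$.* Put $S=n(\bar X_n-\mu)$ and $V=ns_n^2$. The event in (4.1) is $S\ge zV^{1/2}+z^2+2$. On this event,

$$(S-1)^2-z^2S=S(S-z^2-2)+1\ge(S-z^2-2)^2\ge z^2V,$$

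so $S-1\ge z(V+S)^{1/2}$. For any $i$ with $Y_i>0$, the list with $Y_i$ deleted has

$$\mu(a-1)=S-X_i\ge S-1,\qquad\mu^2b\le\sum_{j=1}^nX_j(X_j-\mu)=V+\bar X_nS\le V+S .$$

Thus $w\ge z$, and Lemma 4.1 gives $\theta_i\le\kappa$. Such an $i$ exists because $S>0$, so (4.3) yields $\theta_i\le\kappa$ for every $i$. Consequently

$$W=\sum_iY_iB_i=\int_{-\infty}^0\sum_iY_iM_i(t)\,dt .$$

Let $Y_k=\max_iY_i>0$ and $t_0=-1/Y_k$. For $t\le t_0$, every $M_i(t)$ with $i\ne k$ vanishes, so the integrand is nonnegative. On $(t_0,0)$ the integrand is $M'(t)$, by (4.2). Therefore $W\ge M(0)-M(t_0)=1$. □

**Theorem 4.2.** *The interval $I_n^*$ of (1.1) is conservative and efficient. Moreover, under every $F\in\mathbf F_0$,*

$$I_n^*=\bar X_n\pm z_{1-\alpha/2}\,\sigma(F)\,n^{-1/2}+O_P(n^{-1}).$$

**Proof.** Apply (4.1) with $z=z_{1-\alpha/2}$ to the $X_i$ and to the $1-X_i$, which have the same $s_n$. This gives the coverage. The other claims follow from $s_n=\sigma(F)+O_P(n^{-1/2})$. □

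**Remark 4.1.** Up to normalization, the coefficients in $W$ are the multipliers of Zhu and Duchi (2026). The use of (4.2), of an ordering like (4.3), and of the resulting bounds on $W$ is due to them and to Orabona (2026, Section 5). The part we believe new is Lemma 4.1 and its consequence (4.1).

**Remark 4.2.** Corollary 4.1 of Romano and Wolf gives the remainder $O_P(n^{-1}\log n)$ for their intervals; Theorem 4.2 has no logarithm. The analogue of their Corollary 4.2 also holds: for each $\tau>0$, the coverage of $I_n^*$ tends to $1-\alpha$ uniformly over $F\in\mathbf F_0$ with $\sigma(F)\ge\tau$. It suffices to consider sequences $F_n$ with $\sigma(F_n)\to\sigma\ge\tau$. Along these, the normalized mean tends in law to $N(0,\sigma^2)$, as in Section 3, and $s_n\to\sigma$ in probability by Chebyshev's inequality.

## 5. Conclusions

The lower bound of Romano and Wolf follows from the Neyman–Pearson lemma and a monotone sequence. Its attainment follows from one application of Markov's inequality. Their auxiliary intervals $I_{n,2}$ and $I_{n,3}$, which are defined through the Berry–Esseen constant, are not needed and have not been treated here. The role of an explicit efficient interval is taken by (1.1), which has no tuning sequence.

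The order of the correction in (1.1) cannot be reduced. A Bernoulli sample with mean $\mu$ consists entirely of zeros with probability $(1-\mu)^n$. On that sample, any conservative interval must therefore reach up to $1-\alpha^{1/n}\sim n^{-1}\log(1/\alpha)$. At $\alpha=0.05$ this is about $3.00/n$, while (1.1) gives about $5.84/n$. We do not know the smallest constant that can replace $z^2+2$ in (4.1).

## Appendix

**Proof of Lemma 4.1.** We have $b\ge a>0$. Substitute $t=1-e^{-x}$, $x\in\mathbb R$, and let $g(x)=\log M(t)$. This is finite on an interval containing $[0,\infty)$. On that interval, using $v/(1+v)\le v$ for $v>-1$, and then $t\le x$,

$$g'(x)=\sum_j\frac{(1-t)y_j}{1+ty_j}=a-\sum_j(1+y_j)\frac{ty_j}{1+ty_j}\ge a-bt\ge a-bx .$$

Since $g(0)=0$, it follows that $M(t)\ge e^{ax-bx^2/2}$ for $x\ge0$ and $M(t)\le e^{ax-bx^2/2}$ for $x\le0$. The second inequality is trivial where $M(t)=0$. As $dt=e^{-x}\,dx$,

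$$\theta\le\frac{\int_{-\infty}^0e^{(a-1)x-bx^2/2}\,dx}{\int_0^\infty e^{(a-1)x-bx^2/2}\,dx}=\frac{\Phi(-w)}{\Phi(w)} .\qquad\square$$

## References

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

Beran, R. (1984). Bootstrap methods in statistics. *Jahresber. Deutsch. Math.-Verein.* **86** 14–30.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* **14** 451–467.

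Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 175–194.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 13–22.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* **40** 1042–1067.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Orabona, F. (2026). Leave-one-out testing by betting. arXiv:2612.40567.

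Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* **28** 756–778.

Vlassis and Thomas (2026). Proof of Gaffke's conjecture, as stated in Theorem 2.1 of Ming et al. (2026).

Zhu and Duchi (2026). Preprint, arXiv:2609.05360, as described in Orabona (2026).
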